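# Exact confidence intervals from Turing's formula under Poisson sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs randomised confidence intervals for the missing mass whose coverage probability equals the nominal level under every distribution $\{p_k\}$, when the sample size is Poisson with any known mean. For a fixed distribution obeying the normal law for Turing's formula, they are asymptotically the intervals of Zhang and Huang. For geometric distributions, where that law fails, their length is of order at most the reciprocal of the sample size. If the Poisson mean is itself drawn uniformly from $n+1,\dots,n+\ell$, with $\ell\le n$, there is an exact pivot that is independent of the set of categories observed. It gives intervals with exact coverage conditionally on that set. For power laws, conditional validity costs nothing asymptotically when $\ell$ is large compared with the normalising factor $g(n)$ of Zhang and Huang, and it forces intervals of a larger order when $\ell$ is small compared with $g(n)$.

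**Keywords:** Turing's formula; missing mass; exact confidence interval; conditional inference; Stein identity

**AMS Subject Classifications:** Primary: 62G15; Secondary: 62G20, 60F05

## 1. Introduction

Let $\{p_k;k\ge1\}$ be an unknown probability distribution, and let $X_k$ be the count of category $k$ in an *iid* sample. Write $S=\{k:X_k\ge1\}$, $N_j=\sum_k1[X_k=j]$ and $V=N_1+2N_2$. The missing mass is

$$\pi_0=\sum_{k\notin S}p_k .$$

For a sample of size $n$, Turing's formula estimates $\pi_0$ by $N_1/n$; see Good [1].

Esty [2] proved a normal law for this estimate when the distribution changes with $n$. Zhang and Huang [3] obtained one for a fixed distribution. Their normalising factor $g(n)$ cancels on studentisation, leaving the interval

$$N_1/n\pm z_{\alpha/2}\sqrt V/n.\tag{1.1}$$

Zhang and Zhang [4] then found a necessary and sufficient condition for normality. These conditions concern the unobserved tail, and the geometric distribution violates them. Concentration inequalities give intervals that need no condition but are conservative; see McAllester and Schapire [5], Ben-Hamou, Boucheron and Ohannessian [6], and Favaro and Naulet [7]. In a recent comparison of both kinds, Chang, Grabchak and Zhang [8] remark that exact intervals are not known.

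We call an interval *exact* if it contains $\pi_0$ with probability equal to $1-\alpha$ under every $\{p_k\}$. As with exact limits in other discrete problems (Stevens [9]), it may use an independent uniform variable $\xi$. We work under *Poisson sampling with effort $t$*, denoted by $P_t$. The sample size is then Poisson with known mean $t$, so the $X_k$ are independent Poisson variables with means $tp_k$. The *normal interval* is (1.1) with $t$ in place of $n$. An interval is *equivalent* to it if the corresponding endpoints differ by $o_P(\sqrt V/t)$.

We prove three things.

1. An exact interval exists at every effort. It is equivalent to the normal interval for every fixed distribution satisfying the condition of [4], and has length $O_P(1/t)$ for geometric distributions.
2. If the effort is uniform on $n+1,\dots,n+\ell$, where $1\le\ell\le n$, there is an interval that is exact conditionally on $S$. Given $S$, the missing mass is an ordinary parameter, so this is a confidence interval in the usual sense.
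3. Let $\sigma_t$ be the standard error of Turing's formula at effort $t$. The conditional interval is equivalent to the normal interval if $\ell\sigma_{n+\ell}\to\infty$. For a fixed distribution and $\alpha<1/2$, no conditionally valid interval is so equivalent if $\ell\sigma_n\to0$.

Whether the first statement holds for a non-random sample size is left open.

The closest earlier result is that of Lladser, Gouet and Reeder [10]. They obtain exact intervals for the mass outside a given set of categories by drawing further observations until enough of them fall outside it. Here the target is the mass missed by the whole sample. That a random sample size can remove a nuisance parameter is familiar from Dantzig [11] and Stein [12]. Our first construction uses the Gaussian Stein equation [13] and its semigroup solution [14]. The second uses products of the extrapolation weights of Good and Toulmin [15]. Conditioning on $S$ is used for point estimation by Braams [16].

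Section 2 gives the obstruction to conditional inference. Section 3 contains the two constructions, Section 4 the main results, and Section 5 some remarks. The longer proofs are in Appendix A.

## 2. A note on conditional coverage

Call $I$ *conditionally valid* if $P(\pi_0\in I\mid S)\ge1-\alpha$ under every distribution. The interval (1.1) is not conditionally valid, and at a fixed sample size no short interval is.

In the next lemma, the sample size $\nu$ and any auxiliary variables are independent of the sequence of observations, and their joint law does not depend on $\{p_k\}$.

**LEMMA 2.1** *Suppose that $E\exp(|\nu-n|/\gamma)\le2$ for some $\gamma>0$. If $I$ is conditionally valid, then for every $\{p_k\}$ and $0<\varepsilon\le1$,*

$$P\{\operatorname{length}(I)\ge(1-e^{-\varepsilon/\gamma})(1-\pi_0)\}\ge1-2\alpha-\varepsilon .$$

*Proof* Given $S=A$, define $\{p_k'\}$ by multiplying the probabilities in $A$ by $e^{-\varepsilon/\gamma}$ and moving the mass removed to a category outside $A$. The missing mass becomes

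$$\pi_0'=\pi_0+(1-e^{-\varepsilon/\gamma})(1-\pi_0).$$

The new conditional law has density proportional to $W=e^{-\varepsilon(\nu-n)/\gamma}$ with respect to the old one. Their total variation distance is therefore at most $E(|W-1|\mid S=A)$. By convexity,

$$E|W-1|\le\varepsilon E(e^{|\nu-n|/\gamma}-1)\le\varepsilon.$$

Conditional validity under $\{p'_k\}$, averaged over $A$, gives $P(\pi_0'\in I)\ge1-\alpha-\varepsilon$. Hence $I$ contains both $\pi_0$ and $\pi_0'$ with probability at least $1-2\alpha-\varepsilon$. ■

If $\nu=n$, let $\gamma\to0$ and then $\varepsilon\to0$. A conditionally valid interval must then have length at least $1-\pi_0$ with probability at least $1-2\alpha$.

## 3. Preliminary results

Put

$$\sigma_t^2=\sum_k(p_k/t+p_k^2)e^{-tp_k},\qquad F(t,x)=\sum_{k:p_k>x}e^{-tp_k}.$$

The function $\sigma_t$ is decreasing, and $\sigma_t^2\le1/t$. By independence,

$$E_t(N_1/t-\pi_0)^2=\sigma_t^2,\qquad E_tV=t^2\sigma_t^2,\qquad \operatorname{Var}_tV\le2E_tV.\tag{3.1}$$

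Under the condition of [3], $g(n)$ is of order $1/\sigma_n$. By [4, Theorem 3], the following weaker condition is necessary and sufficient for $(N_1/t-\pi_0)/\sigma_t$ to be asymptotically standard normal under $P_t$.

**CONDITION 3.1** *The distribution is fixed and, as $t\to\infty$,*

1. $t\sigma_t\to\infty$, *and*
2. $\sigma_t^{-2}\sum_{k:p_k>\varepsilon\sigma_t}p_k^2e^{-tp_k}\to0$ *for every $\varepsilon>0$.*

Call a sequence of pairs $(\{p_k\},t)$ *regular* if $t\sigma_t\to\infty$ and $F(t-C/\sigma_t,\varepsilon\sigma_t)\to0$ for all $C,\varepsilon>0$.

**LEMMA 3.1** (1) *Under Condition 3.1, every sequence $t\to\infty$ is regular.*

(2) *Along a regular sequence, for every $C>0$,*

- (a) $V/(t\sigma_t)^2\to1$ *in $P_t$-probability;*
- (b) $\sum_{j\ge3}N_j\{C/(t\sigma_t)\}^j\to0$ *in $P_t$-probability;*
- (c) $\sigma_s/\sigma_t\to1$ *uniformly for $|s-t|\le C/\sigma_t$.*

The proof is in Appendix A.

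The first construction starts from an identity that extends $E_t(t\pi_0)=E_tN_1$. Let $\mathbf N=(N_1,N_2,\dots)$ and let $\mathbf e_j$ be the $j$th unit vector. Define

$$\mathcal Ah(\mathbf N,m)=m\,h(\mathbf N,m)-\sum_{j:N_j\ge1}jN_j\,\partial_m^{j-1}h(\mathbf N-\mathbf e_j,m).$$

**LEMMA 3.2** *If $\partial_m^jh(\mathbf N,m)$ is bounded uniformly in $j\ge0$, $\mathbf N$ and $m$, then $E_t\,\mathcal Ah(\mathbf N,t\pi_0)=0$ for every $\{p_k\}$ and $t>0$.*

*Proof* Fix $k$ and put $\lambda=tp_k$. Condition on the other counts, and let $\mathbf N'$ and $m'$ be their contributions to $\mathbf N$ and $t\pi_0$. By Taylor's formula,

$$\lambda e^{-\lambda}h(\mathbf N',m'+\lambda)=\sum_{j\ge1}e^{-\lambda}\frac{\lambda^j}{j!}\,j\,\partial_m^{j-1}h(\mathbf N',m').$$

The left side is the conditional mean of $\lambda1[X_k=0]h(\mathbf N,t\pi_0)$. The right side is that of $\sum_jj1[X_k=j]\partial_m^{j-1}h(\mathbf N-\mathbf e_j,t\pi_0)$. Sum over $k$. The sums converge absolutely because $E_t\sum_kX_k=t$. ■

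We now choose $h$ so that $1-\alpha+\mathcal Ah$ is, for every possible sample, the probability that a random interval contains $m$. Let

$$q(y)=\frac2\pi\,\frac{y-\sin y}{y^3},\qquad b=\max\Big\{(1+V)^{1/3},\ \max_{j\ge3}N_j^{1/j}\Big\},\qquad \bar b=\max\{b,(1+V)^{1/2}\}.$$

The function $q$ is the probability density with characteristic function $(1-|\omega|)_+^2$.

**LEMMA 3.3** *For each $\alpha\in(0,1)$ there are constants $C$ and $R_0$, a function $c(w)$ on $[0,\infty)$, and a function $h$ as in Lemma 3.2, with the following properties.*

1. $0<c(w)\le C(1+\sqrt w)$, *and $c(w)/\sqrt w\to z_{\alpha/2}$ as $w\to\infty$.*
2. *Put $R=R_0b^{1/9}\bar b^{8/9}$ and $c=c(V/R^2)$. For every $\mathbf N$ there are distribution functions $H_\pm$, with positive densities at most $2q(u\mp c)$, such that*

$$1-\alpha+\mathcal Ah(\mathbf N,N_1+Ru)=H_-(u)-H_+(u)\ge0,\qquad u\in\mathbb R .$$

The proof is in Appendix A.

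For the second construction, let $1\le\ell\le n$ and $J=\{n+1,\dots,n+\ell\}$. Draw $\tau$ uniformly from $J$ and sample with effort $\tau$. Given $S=A$, the pair $(\tau,X_A)$ has the law

$$\mu_{A,m}(t,x)\ \propto\ e^{-tm}P_t(X_A=x)\,1[x_k\ge1\text{ for all }k\in A],\qquad t\in J,\tag{3.2}$$

with $m=\pi_0$. Formula (3.2) defines a probability law for every real $m$. Its nuisance parameters are the $p_k$, $k\in A$.

For a vector $x$ of non-negative integers indexed by $A$, set

$$Q_t(s;x)=\prod_{k\in A}\{1-(1-s/t)^{x_k}\},\qquad \Pi_A(s)=\prod_{k\in A}(1-e^{-sp_k}),$$

where $s\in J$, $n\le t\le n+\ell$ and $0^0=1$. We often omit $x$. Since $s\le2t$, we have $Q_t(s)\ge0$. If some $x_k=0$ then $Q_t(s)=0$, and otherwise $Q_t(t)=1$.

Let $\mathsf T_tf(x)=Ef(x')$, where the $x_k'$ are independent binomial variables with parameters $x_k$ and $(t-1)/t$. The binomial and Poisson generating functions give

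$$\mathsf T_tQ_{t-1}(s)=Q_t(s),\qquad E_tQ_t(s;X_A)=\Pi_A(s),\qquad E_t\mathsf T_tf(X_A)=E_{t-1}f(X_A).\tag{3.3}$$

For $m\in\mathbb R$ and $\beta\in[0,1]$, define functions of $x$ by

$$B_n=\beta\sum_{s\in J}e^{-sm}Q_n(s),\qquad B_t=\{\mathsf T_tB_{t-1}-e^{-tm}Q_t(t)\}^+,\quad t\in J.\tag{3.4}$$

These do not involve the $p_k$. Informally, $B_n$ is an unbiased estimate of the rejection probability available to a test of level $\beta$, before normalisation, and (3.4) spends it as early as possible. With $A=S$ and $x=X_S$, put

$$a(m,\beta)=e^{\tau m}\,\mathsf T_\tau B_{\tau-1},\qquad \bar U(m)=\frac{\sum_{s\in J,\,s\le\tau}e^{-sm}Q_\tau(s)}{\sum_{s\in J}e^{-sm}Q_\tau(s)} .$$

**LEMMA 3.4**

1. *$a(m,\beta)$ is continuous, non-decreasing in $\beta$, and non-increasing in $m$.*
2. *Under $\mu_{A,m}$, the mean of $\min\{1,a(m,\beta)\}$ is $\beta$.*
3. *If $\beta\ge\bar U(m)$, then $a(m,\beta)\ge1$.*

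*Proof* Continuity and monotonicity in $\beta$ follow from (3.4). We claim that $B_t(x)$ is the maximum of finitely many sums $\sum_{s\in J}c_se^{-sm}$, whose coefficients do not depend on $m$ and satisfy

$$c_s\le0\quad(s\le t),\qquad 0\le c_s\le\beta Q_t(s;x)\quad(s>t).$$

This holds for $t=n$. Suppose it holds for $t-1$. A finite average of maxima is a maximum of averages, so (3.3) gives

$$\mathsf T_tB_{t-1}=\max_c\sum_sc_se^{-sm},\qquad c_s\le0\ \ (s<t),\qquad0\le c_s\le\beta Q_t(s)\ \ (s\ge t).\tag{3.5}$$

Subtracting $e^{-tm}Q_t(t)$ makes $c_t$ non-positive. Taking the positive part adds the zero sum to the list. This proves the claim.

Every term $c_se^{(t-s)m}$ arising from (3.5) is non-increasing in $m$, which proves (1).

The claim gives $B_{n+\ell}=0$, and (3.5) shows that $\mathsf T_tB_{t-1}$ vanishes if some $x_k=0$. Thus

$$\mathsf T_tB_{t-1}-B_t=e^{-tm}Q_t(t)\min\{1,e^{tm}\mathsf T_tB_{t-1}\}.$$

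Apply $E_t$ and sum over $t\in J$. By (3.3), the left side telescopes to

$$E_nB_n=\beta\sum_{s\in J}e^{-sm}\Pi_A(s).$$

The last sum is the normalising constant in (3.2), so (2) follows.

Finally, dropping the positive parts in (3.4) gives

$$\mathsf T_tB_{t-1}\ge\beta\sum_{s\in J}e^{-sm}Q_t(s)-\sum_{s\in J,\,s<t}e^{-sm}Q_t(s).$$

At $t=\tau$, the right side is at least $e^{-\tau m}$ when $\beta\ge\bar U(m)$. This proves (3). ■

## 4. Main results

With the notation of Lemma 3.3, let

$$I=\left[\frac{N_1+RH_-^{-1}(\xi)}t,\ \frac{N_1+RH_+^{-1}(\xi)}t\right].$$

**THEOREM 4.1** *Let $0<\alpha<1$. Under Poisson sampling with effort $t$:*

1. *$P_t(\pi_0\in I)=1-\alpha$ for every $\{p_k\}$ and every $t>0$.*
2. *Under Condition 3.1, $I$ is equivalent to the normal interval as $t\to\infty$.*
3. *Uniformly in $\{p_k\}$ and $t$, both endpoints of $I$ are $N_1/t+O_P\big(\sqrt{1+E_{t/2}N_1}\,/t\big)$.*

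*Proof* Put $u=(t\pi_0-N_1)/R$. Then $\pi_0\in I$ if and only if $H_+(u)\le\xi\le H_-(u)$. Given the counts, this has probability $1-\alpha+\mathcal Ah(\mathbf N,t\pi_0)$. Lemma 3.2 proves (1).

By the density bounds in Lemma 3.3, the endpoints are

$$\{N_1\pm R\,c(V/R^2)+R\,O_P(1)\}/t,\tag{4.1}$$

uniformly in $\{p_k\}$ and $t$. Under Condition 3.1, Lemma 3.1 gives $b=o_P(\sqrt V)$. Hence $R=o_P(\sqrt V)$ and $R\,c(V/R^2)=(z_{\alpha/2}+o_P(1))\sqrt V$. This proves (2).

For (3), put $d=1+E_{t/2}N_1$. Comparing the series term by term gives $E_tN_j\le2^jd$. Thus $E_tV\le10d$ and, for $K>2$,

$$P_t\Big(\max_{j\ge3}N_j^{1/j}>K\sqrt d\Big)\le\sum_{j\ge3}(2/K)^j .$$

So $\bar b=O_P(\sqrt d)$. Both $R$ and $R\,c(V/R^2)$ are at most a constant times $\bar b$, and (4.1) proves (3). ■

For the randomised effort, define

$$U(m)=\min\{\beta\in[0,1]:a(m,\beta)\ge\xi\},\qquad I^*=\{m:\alpha/2<U(m)\le1-\alpha/2\}.$$

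By Lemma 3.4, $U$ is well defined and non-decreasing, and $U\le\bar U$. Hence $I^*$ is an interval, possibly empty or unbounded. Its endpoints are $\hat m_{\alpha/2}$ and $\hat m_{1-\alpha/2}$, where $\hat m_\beta=\sup\{m:U(m)\le\beta\}$. Either $I$ or $I^*$ may be intersected with $[0,1]$ without changing its coverage.

**THEOREM 4.2** *Let the effort be uniform on $J$. For every $\{p_k\}$ and all $1\le\ell\le n$, the variable $U(\pi_0)$ is uniform on $(0,1)$ and independent of $S$. In particular,*

$$P(\pi_0\in I^*\mid S)=1-\alpha .$$

*Proof* The event $U(m)\le\beta$ is the event $\xi\le a(m,\beta)$. By Lemma 3.4(2), it has probability $\beta$ under $\mu_{A,m}$. Given $S=A$, the law of the data is $\mu_{A,\pi_0}$. ■

**THEOREM 4.3** *Let the effort be uniform on $J$, with $\ell\le n$ and $\ell\to\infty$. The distribution may vary with $n$.*

1. *For each $\beta\in(0,1)$, $\hat m_\beta=N_1/\tau+O_P(\sigma_\tau+1/\ell)$.*
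2. *If $\ell\sigma_{n+\ell}\to\infty$, then, with $\Phi$ the standard normal distribution function,*

$$\sup_m\left|U(m)-\Phi\Big(\frac{\tau m-N_1}{\sqrt{N_1+2N_2}}\Big)\right|\xrightarrow{P}0 .$$

The proof is in Appendix A. Part (2) says that the exact pivot is asymptotically the studentised statistic of [3], on the probability scale.

**COROLLARY 4.1** *Let $\{p_k\}$ be fixed, let $\alpha<1/2$, and let the effort be uniform on $J$, with $\ell\le n\to\infty$.*

1. *If $\ell\sigma_{n+\ell}\to\infty$, then $I^*$ is equivalent to the normal interval. The conditional coverage of the normal interval given $S$ then tends to $1-\alpha$ in probability.*
2. *If $\ell\sigma_n\to0$, no conditionally valid interval has length $O_P(\sigma_n)$. In particular, none is equivalent to the normal interval.*

*Proof* In (1), equivalence follows from Theorem 4.3(2). Since $U(\pi_0)$ is uniform, the coverage indicators of the two intervals agree with probability tending to one. Now use Theorem 4.2.

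In (2), dominated convergence gives $n\sigma_n^2\to0$ and $E\pi_0\to0$. Lemma 2.1 applies with $\gamma=C(\ell+\sqrt n)$ for an absolute constant $C$, and this $\gamma$ is $o(1/\sigma_n)$. Take $\varepsilon<1-2\alpha$. The last assertion holds because the normal interval has length $O_P(\sigma_n)$, by (3.1). ■

*Example 4.1* Let $p_k$ be of exact order $k^{-r}$, with $r>1$. Then $\sigma_t$ is of order $t^{1/(2r)-1}$. Condition 3.1 holds because $t\sigma_t/\log t\to\infty$ [4, Remark 2], so $I$ is equivalent to the normal interval. The threshold for $\ell$ in Corollary 4.1 is $g(n)=n^{1-1/(2r)}$. For $r=2$, the case worked out in [3], it is $n^{3/4}$.

*Example 4.2* For a geometric distribution, $E_tN_1$ and $t\sigma_t$ are bounded, so Condition 3.1 fails. The interval $I$ is still exact and has length $O_P(1/t)$. With $\ell=n$, the interval $I^*$ is conditionally exact and has length $O_P(1/n)$.

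## 5. Concluding remarks

Zhang and Huang [3] suggest a graphical check of their tail condition before (1.1) is used. Under Poisson sampling, validity needs no such check. One interval has the stated coverage for all distributions, and it reduces asymptotically to the normal interval when the normal law holds.

Their factor $g(n)$ also acquires an operational meaning. Although it cancels from (1.1), for power laws it is the amount by which the sample size must be randomised if that interval's precision is to be attained conditionally on the categories found. This amount is $o(n)$.

The results are mainly theoretical. The constant $R_0$ has not been optimised, and the recursion (3.4), though finite, may be expensive. The closed form $\bar U$ gives a conservative lower confidence limit, since $P(\bar U(\pi_0)\le\beta\mid S)\le\beta$.

For a non-random sample size, Lemma 2.1 rules out useful conditional inference, but it does not address unconditional exactness. We close with two conjectures, neither of which is proved here.

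1. For non-random $n$, there is an exact randomised interval that is equivalent to (1.1) for every power law.
2. For non-random $n$, no exact non-randomised interval has this property.

## Appendix A

### Proof of Lemma 3.1

(1) Condition 3.1 gives $F(t,\varepsilon\sigma_t)\to0$ for each $\varepsilon>0$. Put $x=\varepsilon\sigma_t$, and suppose that $F(t-C/\sigma_t,x)>\delta>0$ along a sequence. By continuity, $F(s,x)=\delta$ for some $s\in[t-C/\sigma_t,t]$, and $s/t\to1$.

Categories with $p_k\le x$ contribute at most $2e^{C\varepsilon}\sigma_t^2$ to $\sigma_s^2$. For the others, $p_k/s\le p_k^2$ eventually. Choose $\eta$ with $2\eta^2\delta=1/2$. Those with $x<p_k\le\eta\sigma_s$ contribute at most $\sigma_s^2/2$, and the rest contribute $o(\sigma_s^2)$ by Condition 3.1.

Thus $\sigma_s=O(\sigma_t)$, so $x\ge\varepsilon'\sigma_s$ for some fixed $\varepsilon'>0$. This gives $\delta\le F(s,\varepsilon'\sigma_s)\to0$, a contradiction.

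(2) Part (a) follows from (3.1). The mean of the sum in (b) is

$$\sum_ke^{-tp_k}\sum_{j\ge3}\frac{(Cp_k/\sigma_t)^j}{j!}\le C^3\varepsilon e^{C\varepsilon}+F(t-C/\sigma_t,\varepsilon\sigma_t),$$

as is seen by splitting at $p_k=\varepsilon\sigma_t$. Since $\varepsilon$ is arbitrary, (b) follows.

In (c), terms with $p_k\le\varepsilon\sigma_t$ change by factors between $e^{-C\varepsilon}+o(1)$ and $e^{C\varepsilon}+o(1)$. For the others, use $p_k/s\le p_k^2\le2\sigma_t^2e^{p_k/\sigma_t}$. Their contribution to either $\sigma_s^2$ or $\sigma_t^2$ is at most

$$4\sigma_t^2F(t-(C+1)/\sigma_t,\varepsilon\sigma_t)=o(\sigma_t^2).$$

Letting $\varepsilon\to0$ proves (c). ■

### Proof of Lemma 3.3

Here $C$ denotes constants that depend only on $\alpha$, and not on $R_0$. The variable $Z$ is standard normal.

*Step 1: two estimates.* Let $\mathcal B_a$ be the class of bounded continuous functions with Fourier transform supported in $[-a,a]$. Put $\|f\|_r=\sup_y(1+|y|)^r|f(y)|$.

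Fix a Schwartz function whose Fourier transform equals one near $[-2,2]$. Every $f\in\mathcal B_2$ equals its convolution with this function. Differentiating the convolution and iterating gives

$$\|f^{(j)}\|_r\le C^j\|f\|_r,\qquad r=0,1,2.\tag{A1}$$

For $f\in\mathcal B_1$ and $w\ge0$, the function

$$G(y)=\int_0^1Ef'\big(uy+\sqrt{(1-u^2)w}\,Z\big)\,du\tag{A2}$$

belongs to $\mathcal B_1$ and solves $yG-wG'=f-Ef(\sqrt wZ)$. To see this, differentiate $Ef(uy+\sqrt{(1-u^2)w}Z)$ in $u$. There is no other bounded smooth solution.

We claim that, for $G,f\in\mathcal B_1$,

$$yG-wG'=f\quad\Longrightarrow\quad\|G\|_{r+1}\le C\|f\|_r,\qquad r=0,1.\tag{A3}$$

Integration by parts gives $Ef(\sqrt wZ)=0$. Hence (A2) applies, and $\|G\|_0\le C\|f\|_0$. For $w,y>0$,

$$G(y)=w^{-1}\int_y^\infty f(u)e^{-(u^2-y^2)/(2w)}\,du,$$

so $|yG(y)|\le\sup_{u\ge y}|f(u)|$. The case $y<0$ is symmetric, and $w=0$ is immediate. This proves (A3).

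*Step 2: the Gaussian problem.* Let $\zeta$ be independent of $Z$, with density $q$ and distribution function $H$. Define $c=c(w)$ by

$$P(|\sqrt wZ+\zeta|\le c)=1-\alpha,$$

and put $f_w(y)=H(y+c)-H(y-c)$ and $\rho=1+\sqrt w$. Then $f_w\in\mathcal B_1$ and $Ef_w(\sqrt wZ)=1-\alpha$. Also $C^{-1}\le c\le C\rho$ and $c(w)/\sqrt w\to z_{\alpha/2}$, which is assertion (1).

The density $q$ lies between two positive multiples of $(1+|y|)^{-2}$. Hence

$$f_w(y)\ge C^{-1}(1+|y|)^{-2},\qquad C^{-1}\rho^{-2}\le(1+|y|)^2q(y\pm c)\le C\rho^2.\tag{A4}$$

Let a dot denote $\partial/\partial w$. The density of $\sqrt wZ+\zeta$ at $c$ is at least $C^{-1}\rho^{-2}$. By the heat equation, the $w$-derivative of its distribution function is bounded. Implicit differentiation gives $|\dot c|\le C\rho^2$, and therefore

$$\|f_w'\|_2\le C\rho^2,\qquad\|\dot f_w\|_2\le C\rho^4.$$

Let $G=G_w$ be given by (A2) with $f=f_w$. Differentiating (A2) with the heat equation shows that $\dot G\in\mathcal B_1$. We have

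$$yG-wG'=f_w-(1-\alpha),\qquad yG'-wG''=f_w'-G,\qquad y\dot G-w\dot G'=\dot f_w+G'.$$

Applying (A3) to these equations in turn gives $\|G\|_1\le C$, $\|G'\|_2\le C\rho^2$ and $\|\dot G\|_2\le C\rho^4$.

Put $g(y;v,R)=R^{-1}G_w(y/R)$ with $w=v/R^2$. Then

$$yg-vg'=f_w(y/R)-(1-\alpha).\tag{A5}$$

Moreover, with the right sides evaluated at $y/R$,

$$\partial_vg=R^{-3}\dot G,\qquad\partial_Rg=-R^{-2}(f_w'+wG''+2w\dot G).$$

Write $\Omega=\rho^6(1+|y|/R)^{-2}$. By (A1),

$$\begin{aligned}&|g^{(j)}|\le C^j\Omega R^{-j-1}&&(j\ge1),\\&|\partial_vg^{(j)}|\le C\Omega R^{-j-3},\qquad|\partial_Rg^{(j)}|\le C\Omega R^{-j-2}&&(j=0,1).\end{aligned}\tag{A6}$$

*Step 3: the exact correction.* Take $h(\mathbf N,m)=g(m-N_1;V,R)$, with $R=R(\mathbf N)$ as in the lemma. Since $|g^{(j)}|\le(C/R)^{j+1}$ and $R\ge R_0$, Lemma 3.2 applies once $R_0$ is large.

When $N_j\ge1$, write $R_j=R(\mathbf N-\mathbf e_j)$. For $j=1,2$ we have $R_j/R\ge\{1-j/(1+V)\}^{1/2}$. For $j\ge3$, the inequality $\max(1,N_j-1)\ge N_j/2$ gives $R_j/R\ge2^{-1/3}$. Consequently

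$$R/2\le R_j\le R\quad(j\ge1),\qquad R-R_j\le2R/(1+V)\quad(j=1,2).\tag{A7}$$

Let $y=m-N_1$, and let $g$ without arguments mean $g(y;V,R)$. By (A5), $1-\alpha+\mathcal Ah=f_w(y/R)+e$, where $w=V/R^2$ and

$$\begin{aligned}-e={}&N_1\{g(y+1;V-1,R_1)-g-g'\}+2N_2\{g'(y;V-2,R_2)-g'\}\\&+\sum_{j\ge3}jN_j\,g^{(j-1)}(y;V,R_j).\end{aligned}$$

On the segments joining these arguments to $(y;V,R)$, the quantity $\Omega$ increases by at most a constant factor. Taylor's formula, (A6) and (A7) give

$$|e|\le C\Omega\Big\{\frac V{R^3}+\frac1R+\sum_{j\ge3}jN_j\Big(\frac CR\Big)^j\Big\}\le C\Omega\,\frac bR .$$

The last inequality holds for large $R_0$, because $V\le b^3$, $N_j\le b^j$, $b\ge1$ and $b/R\le1/R_0$.

By the definition of $R$,

$$\rho\le2(\bar b/b)^{1/9},\qquad b/R=R_0^{-1}(\bar b/b)^{-8/9}.$$

Thus $\rho^8b/R\le2^8/R_0$. As a function of $u=y/R$, the error $e$ belongs to $\mathcal B_2$, by (A7). It follows from (A1) that

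$$\|e\|_2+\|e'\|_2\le C\rho^{-2}/R_0 .$$

By (A4), we can fix $R_0$ so that $|e(u)|\le f_w(u)$ and $|e'(u)|\le q(u+c)/2$ for all $u$ and $\mathbf N$. Since $e$ vanishes at infinity,

$$H_-(u)=H(u+c)+e(u),\qquad H_+(u)=H(u-c)$$

are distribution functions with the properties in assertion (2). ■

### Proof of Theorem 4.3

We first prove (2), for any summable non-negative $\{p_k\}$ with $\sigma_n\to0$. This generality is needed for (1). It is permitted because (3.1), Lemma 3.1(2) and Lemma 3.4 do not use $\sum p_k=1$.

*Step 1: most efforts are regular.* Fix $C,\varepsilon,\delta>0$. Split $J$ into blocks on which $\sigma_t\in(d,2d]$, where $d$ is an integer power of two. If a block starts at $t_d$, then

$$F(t_d,\varepsilon d)\le\sigma_{t_d}^2/(\varepsilon d)^2\le4/\varepsilon^2.$$

For $t$ in the block with $t\ge t_d+(C+K/\varepsilon)/d$, it follows that

$$F(t-C/\sigma_t,\varepsilon\sigma_t)\le4e^{-K}/\varepsilon^2.$$

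This is at most $\delta$ for large $K$. Each block therefore has $O(1/d)$ exceptions, and there are $O(1/\sigma_{n+\ell})=o(\ell)$ in all. The same count bounds the number of $t$ within $C/\sigma_t$ of an end of $J$. Also $t\sigma_t\ge\ell\sigma_{n+\ell}\to\infty$.

Let $C\to\infty$ and $\varepsilon,\delta\to0$ slowly. We obtain sets $J'\subset J$ with $P(\tau\in J')\to1$, such that every sequence $t\in J'$ is regular and satisfies $\sigma_t\min(t-n,n+\ell-t)\to\infty$. Any convergence or boundedness in $P_t$-probability that holds along all such sequences also holds under $P$, with $t=\tau$.

*Step 2: an upper bound for $U$.* Put $z(m)=(\tau m-N_1)/\sqrt V$. For $\tau-r\in J$, let $\theta=r/\tau$, $x=\theta\sqrt V$ and

$$L(r,m)=e^{rm}Q_\tau(\tau-r)=e^{rm}\prod_j(1-\theta^j)^{N_j}.$$

Expanding the logarithm gives

$$\log L(r,m)=x\,z(m)-x^2/2+\varepsilon_r,\tag{A8}$$

where $\varepsilon_r$ does not depend on $m$, and $\varepsilon_r\le0$ for $r\ge0$. For $|\theta|\le1/2$,

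$$|\varepsilon_r|\le2V|\theta|^3+2\sum_{j\ge3}N_j|\theta|^j .$$

By Lemma 3.1(2), $\varepsilon_r\to0$ in probability, uniformly for bounded $x$.

The statistic $\bar U(m)$ is the share of $\sum_rL(r,m)$ due to $r\ge0$. Bound those terms above using $\varepsilon_r\le0$. Bound the sum over $r<0$ below by keeping only $-C\le x<0$. The spacing $\sqrt V/\tau$ of the values of $x$ tends to zero in probability, so the sums may be replaced by integrals of $e^{xz-x^2/2}$. Letting $C\to\infty$ gives

$$U(m)\le\bar U(m)\le\Phi(z(m))+o_P(1)\tag{A9}$$

for any random $m$ with $z(m)=O_P(1)$.

*Step 3: the effort is concentrated given $S$.* We have $P(\tau=s\mid S)\propto e^{\psi(s)}$, where $\psi(s)=-s\pi_0+\log\Pi_S(s)$. Work under $P_t$ with $t\in J'$. Then

$$\psi'(t)=\sum_{k\in S}\frac{p_k}{e^{tp_k}-1}-\pi_0=E_t(N_1/t-\pi_0\mid S)=O_P(\sigma_t),$$

and

$$-\psi''(s)=\sum_{k\in S}\frac{p_k^2e^{-sp_k}}{(1-e^{-sp_k})^2}.$$

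Each term of the last sum decreases in $s$ and is at most $s^{-2}$.

Take $s=t+C/\sigma_t$, which is eventually at most $2t$. The inequalities $1-e^{-tp}\ge(1-e^{-sp})/2$ and $(1-e^{-y})^{-1}\ge(1+1/y)/2$ show that $-\psi''(s)$ has mean at least $\sigma_s^2/4$. Its variance is at most $s^{-2}$ times its mean. By Lemma 3.1(2c), with probability tending to one,

$$-\psi''\ge\sigma_t^2/5\quad\text{on }(0,t+C/\sigma_t].$$

Fix $\kappa>0$. If $C$ is large, then outside an event of arbitrarily small limiting probability, $\psi'\le-(\kappa+1)\sigma_t$ to the right of $t+C/\sigma_t$, and $\psi'\ge(\kappa+1)\sigma_t$ to the left of $t-C/\sigma_t$.

On each side of $t$, at least $1/(2\sigma_t)$ points of $J$ lie at distances between $C/\sigma_t$ and $(C+1)/\sigma_t$. Comparison with these points gives

$$P(\tau=s\mid S)\le2\sigma_t\exp\{-(\kappa+1)(\sigma_t|s-t|-C-1)\}$$

whenever $\sigma_t|s-t|\ge C+1$. Hence, under $P$,

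$$\sum_{s\in J}P(\tau=s\mid S)\,e^{\kappa\sigma_\tau|s-\tau|}=O_P(1).$$

Put $\bar\tau=E(\tau\mid S)$ and $\bar\sigma=\sigma_{\bar\tau}$. Jensen's inequality gives $\sigma_\tau|\tau-\bar\tau|=O_P(1)$, so $\bar\sigma/\sigma_\tau\to1$ in probability by Lemma 3.1(2c). Therefore

$$E(e^{\kappa\bar\sigma|\tau-\bar\tau|}\mid S)=O_P(1)\qquad\text{for every }\kappa>0.\tag{A10}$$

*Step 4: exactness forces equality in* (A9). Fix $u\in\mathbb R$ and put $m_u=\pi_0+u\bar\sigma$, a function of $S$. Let $P'$ keep the laws of $S$ and $\xi$, but use $\mu_{S,m_u}$ as the conditional law of the data. Its density with respect to $P$ is

$$\Lambda=\frac{e^{-u\bar\sigma(\tau-\bar\tau)}}{E(e^{-u\bar\sigma(\tau-\bar\tau)}\mid S)} .$$

The denominator is at least one. By (A10), both $E(\Lambda^2\mid S)$ and $1/\Lambda$ are $O_P(1)$. For any event $\mathcal E$ and any $K>0$,

$$P'(\mathcal E)\le P\{E(\Lambda^2\mid S)>K\}+\sqrt{KP(\mathcal E)},\qquad P(\mathcal E)\le P(\Lambda<1/K)+KP'(\mathcal E).$$

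Thus $P$ and $P'$ are mutually contiguous. Under both laws, $z(m_u)=z(\pi_0)+u+o_P(1)$ is bounded in probability, and (A9) holds at $m_u$.

Under $P'$, the variable $U(m_u)$ is exactly uniform, by Lemma 3.4(2). With $r=\lfloor1/\bar\sigma\rfloor$, (3.3) gives

$$E'\{L(r,m_u)1[\tau-r\in J]\mid S\}=\frac{\sum_{t\in J:\,t-r\in J}e^{-(t-r)m_u}\Pi_S(t-r)}{\sum_{t\in J}e^{-tm_u}\Pi_S(t)}\le1 .$$

By (A8), $\log L(r,m_u)=z(m_u)-1/2+o_P(1)$, and the indicator equals one with probability tending to one.

Let $(z^*,U^*)$ be a subsequential limit in law of $(z(m_u),U(m_u))$ under $P'$. Then $U^*$ is uniform, and (A9) gives $z^*\ge\Phi^{-1}(U^*)$. Fatou's lemma gives

$$Ee^{z^*}\le e^{1/2}=Ee^{\Phi^{-1}(U^*)}.$$

So $z^*=\Phi^{-1}(U^*)$ almost surely. Hence $U(m_u)-\Phi(z(m_u))\to0$ in probability under $P'$, and therefore under $P$.

Apply this on a fine and wide finite grid of values of $u$. Both $U$ and $\Phi(z(\cdot))$ are non-decreasing with values in $[0,1]$, and $z(\pi_0)=O_P(1)$. The convergence is thus uniform in $m$, which proves (2).

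*Step 5: proof of* (1). Let $K\to\infty$ with $K/\ell\to0$. Add new categories of total intensity $K^2n/\ell^2$. Make each so small that its intensity is at most $1/(4n)$ and, with probability tending to one, none is seen twice.

This adds a quantity of order $K^2/\ell^2$ to $\sigma_t^2$, uniformly for $n\le t\le2n$. It adds $D=O_P(K^2n^2/\ell^2)$ singletons to the sample. Part (2) applies to the enlarged system, whose statistics we mark with a prime. It gives

$$\hat m_\beta'=(N_1+D)/\tau+O_P(\sigma_\tau+K/\ell).$$

The extra singletons multiply $Q_t(s)$ by $(s/t)^D$. They all survive $\mathsf T_t$ with probability $(1-1/t)^D$, and $B'_{t-1}$ vanishes if any is lost. Thus $t^DB_t'$ obeys the original recursion (3.4) with each $e^{-sm}$ replaced by $s^De^{-sm}$. With the same coefficient vectors as in (3.5),

$$a'(m,\beta)=\max_c\sum_sc_s(s/\tau)^De^{(\tau-s)m}.$$

For $s\ne\tau$, the ratio $\log(s/\tau)/(s-\tau)$ lies between $1/(n+\ell)$ and $1/n$. The signs in (3.5) therefore give

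$$a\big(m-D/(n+\ell),\beta\big)\le a'(m,\beta)\le a(m-D/n,\beta).$$

Hence $\hat m_\beta+D/(n+\ell)\le\hat m'_\beta\le\hat m_\beta+D/n$. Both shifts are within $D\ell/n^2=O_P(K^2/\ell)$ of $D/\tau$. It follows that

$$\frac{\hat m_\beta-N_1/\tau}{\sigma_\tau+1/\ell}=O_P(K^2).$$

The left side does not depend on $K$, and $K$ may diverge arbitrarily slowly. The left side is therefore $O_P(1)$, which proves (1). ■
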